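\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\SG}{\tilde{\lambda}_n^{SG}}
\newcommand{\SM}{\hat{\lambda}_n^{SM}}
\newcommand{\WM}{\hat{\lambda}_n^{W}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Smooth estimation of a monotone hazard\\
at the end point of the censoring distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smoothed Grenander-type estimator and the smoothed maximum likelihood estimator of an increasing hazard, both with boundary correction, at the end point $\tau$ of a continuous censoring distribution.
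If the probability of being at risk at time $\tau-s$ is of order $s^\gamma$, they are uniformly consistent on the closed interval $[0,\tau]$ if and only if the bandwidth satisfies $nb^{1+\gamma}\to\infty$.
Their asymptotic equivalence extends to $\tau$ only when $\gamma<1$.
For $\gamma=1$, which includes uniform censoring, the likelihood estimator has an additional bias of order $\log n/(b\sqrt n)$ that dominates its random fluctuations.
The fluctuations are Gaussian, and we obtain the bias and the variance in closed form.
For $\gamma>1$ the two estimators have different non-Gaussian limits.
Smoothing the likelihood estimator with weights proportional to the number at risk gives a normal limit at the optimal rate $n^{2/(5+\gamma)}$ for every $\gamma$.
\end{abstract}

\section{Introduction}
In many survival studies the hazard rate can be assumed to increase, and its value at the end of follow-up is of particular interest.
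It is the highest risk reached during the study and the starting point of any extrapolation.
It is also the value about which the data say least.
When subjects enter the study gradually, the censoring distribution is continuous, and the number at risk falls to zero at its end point $\tau$.

There are two classical estimators of an increasing hazard: the maximum likelihood estimator (MLE), which goes back to \citet{MP65}, and the Grenander-type estimator, which is the slope of the greatest convex minorant of the Nelson--Aalen estimator.
\citet{HW95} showed that they are asymptotically equivalent at interior points.
\citet{LM17} proved asymptotic normality of the kernel smoothed Grenander-type estimator at rate $n^{2/5}$.
Comparing with Theorem~11.8 in \citet{GJ14}, they found that the equivalence survives smoothing.
With boundary kernels they obtained uniform consistency on $[0,M]$ for each $M<\tau$, and they concluded that such kernels do not remove the inconsistency at $\tau$.

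The behavior of unsmoothed isotonic density estimators at a boundary is well understood (see for instance \citealp{WS93,KL06,BJPSW11}).
For smoothed estimators under censoring, the closest result that we know is Theorem~2 in \citet{YM24}.
It gives a normal limit at rate $n^{2/5}$ for the smoothed Grenander estimator of a decreasing density at $\tau$, provided that the censoring distribution has an atom there.
The Kiefer--Wolfowitz type of theorem in \citet{DL14} likewise requires that a positive fraction of the sample remains at risk.
Without this requirement, root-$n$ theory is available for the unconstrained product-limit estimator when its limiting variance at $\tau$ is finite \citep{Gill83,Ying89}, and \citet{CL97} give rates when it is not.
That variance is already infinite under uniform censoring.

In this paper we ask what the two smoothed estimators do at $\tau$ when there is no atom, and in particular whether they are still equivalent.
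The answer depends on the exponent $\gamma$ with which the probability of being at risk vanishes.
Inconsistency can always be avoided by the choice of the bandwidth $b$.
Under uniform censoring, the bandwidths allowed by \citet{LM17} already give uniform consistency on all of $[0,\tau]$.
Equivalence, on the other hand, holds if and only if $\gamma<1$.
Our main result (Theorem~\ref{theo:crit}) concerns $\gamma=1$, the case of a censoring density that is positive at $\tau$.
There the MLE overshoots by a comparable integrated amount on each dyadic scale between the distances $n^{-1/2}$ and $n^{-1/4}$ from $\tau$.
These amounts add up to a logarithmic bias, which the smoothed Grenander-type estimator does not have.
The same bias affects the MLE of the cumulative hazard.

The proof rests on the description of the concave majorant of Brownian motion in \citet{Gr83}.
Central limit theorems with logarithmic mean and variance are known for nonlinear functionals of the Grenander estimator of a uniform density \citep{GP83,Gr83,Gr19}.
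Here the hazard is strictly increasing at $\tau$, the functional is linear, and the logarithm is produced by the censoring.

Section~\ref{sec:model} describes the model and the estimators.
Uniform consistency is treated in Section~\ref{sec:cons}.
The limit distributions for $\gamma\neq1$ are derived in Section~\ref{sec:limit} and those for $\gamma=1$ in Section~\ref{sec:crit}.
Section~\ref{sec:ci} gives a rate optimal modification with confidence intervals, and Section~\ref{sec:disc} contains some closing remarks.

\section{The random censorship model}
\label{sec:model}
The event times are i.i.d.\ with distribution function $F$, hazard rate $\lambda$ and cumulative hazard $\Lambda$.
They are censored by independent i.i.d.\ times with a continuous distribution function $G$.
We observe the follow-up times $T_1,\dots,T_n$, with distribution function $H$, and the indicators $\Delta_i$ of being uncensored.
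Throughout, the end point $\tau$ of the support of $G$ is finite and known, $F(\tau)<1$, and $\lambda$ is nondecreasing and continuous on $[0,\tau]$ with $\lambda_\tau=\lambda(\tau)>0$.
For the limit distributions we also assume the following.
\begin{itemize}
\item[(A1)] For some $h,\gamma>0$ and $\eta\in(0,1]$, we have $1-H(\tau-s)=hs^\gamma(1+O(s^\eta))$ as $s\downarrow0$.
\item[(A2)] $\lambda$ is twice continuously differentiable in a left neighborhood of $\tau$, and $\lambda'(\tau)>0$.
\end{itemize}
We write $\theta=\lambda_\tau/h$.
If $G$ has a density $g$ that is H\"older continuous to the left of $\tau$ with $g(\tau)>0$, then (A1) holds with $\gamma=1$ and $h=g(\tau)(1-F(\tau))$.
The letters $c$ and $C$ denote positive constants that do not depend on $n$, and inequalities are meant for large $n$.

It is convenient to measure time backwards from $\tau$.
For $s\in[0,\tau]$, let $\ell(s)=\lambda(\tau-s)$ and
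\begin{gather*}
Y(s)=\sum_{i=1}^n\one_{\{T_i\ge\tau-s\}},\qquad
N(s)=\sum_{i=1}^n\Delta_i\one_{\{T_i\ge\tau-s\}},\qquad
Z(s)=\int_{[0,s]}\frac{\mathrm{d}N}{Y},\\
y(s)=\E Y(s),\qquad R(s)=\int_0^sY(u)\dd u,\qquad r(s)=\int_0^sy(u)\dd u .
\end{gather*}
Thus $Z$ is the Nelson--Aalen estimator $\Lambda_n$ read backwards, and $R$ is the total time on test.
Put $s_*=\tau-\max_iT_i$.
For $s\in[s_*,\tau)$, let $\tilde\ell(s)$ be the right slope at $s$ of the least concave majorant of $Z$ on $[s_*,\tau]$.
Let $\hat\ell(s)$ be the right slope at $R(s)$ of the least concave majorant of the diagram $\{(R(u),N(u)):s_*\le u\le\tau\}$.
Both functions are extended as constants to $[0,s_*]$.
Apart from their values at jump points, $\tilde\lambda_n(t)=\tilde\ell(\tau-t)$ and $\hat\lambda_n(t)=\hat\ell(\tau-t)$ are the Grenander-type estimator and the MLE, continued by their last value beyond the largest observation.

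Let $k$ be a continuously differentiable symmetric probability density with support $[-1,1]$ and $k(0)>0$, and let $b=b_n\to0$.
We use the same boundary kernels as \citet{LM17}.
That is, $k^{(x)}$ is the linear combination of $k(u)$ and $uk(u)$ that has integral one and first moment zero on $\{u:x-bu\in[0,\tau]\}$.
These kernels are uniformly bounded.
The smoothed estimators are
\[
\SG(x)=\int_0^\tau\frac1b\,k^{(x)}\Big(\frac{x-t}{b}\Big)\tilde\lambda_n(t)\dd t,
\qquad
\SM(x)=\int_0^\tau\frac1b\,k^{(x)}\Big(\frac{x-t}{b}\Big)\hat\lambda_n(t)\dd t .
\]
With $\mu_j=\int_0^1u^jk(u)\dd u$, the kernel at the end point is
\begin{equation}
\label{eq:kappa}
\kappa(u)=k^{(\tau)}(u)=\frac{\mu_2-\mu_1u}{\mu_0\mu_2-\mu_1^2}\,k(u),\qquad 0\le u\le1 .
\end{equation}
Note that $\kappa(0)>0$ and $\kappa(1)=0$.

We need two facts about the uniform empirical distribution function $\mathbb{U}_n$ \citep[Chapters 9 and 10]{SW86}.
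First, $\sup_{u\ge u_n}|\mathbb{U}_n(u)/u-1|\to0$ in probability if $nu_n\to\infty$.
Second, $\sup_{u>0}\mathbb{U}_n(u)/u=O_P(1)$.
Define $\epsilon_n$ by $y(\epsilon_n)=\epsilon_n^{-1/2}$.
Then $\epsilon_n\to0$, $y(\epsilon_n)\to\infty$ and $r(\epsilon_n)\le\epsilon_n^{1/2}$.
Since $\E N\le\lambda_\tau r$, the event
\[
E_n=\Big\{\sup_{s\ge\epsilon_n}|Y(s)/y(s)-1|\le\tfrac12\Big\}\cap\big\{N(s)=0\text{ whenever }r(s)\le2r(\epsilon_n)\big\}
\]
has probability tending to one.
All pathwise statements below are made on $E_n$.
On this event $s_*\le\epsilon_n$, both diagrams start at height zero, and $R(s)\ge r(s)/4$ whenever $N(s)>0$.
Moreover,
\begin{equation}
\label{eq:R}
\frac{r-1}{2}\le R\le2r+1,\qquad \hat\ell(0)=\sup_{s>s_*}\frac{N(s)}{R(s)}\le4\sup_{s>0}\frac{N(s)}{r(s)}=O_P(1).
\end{equation}
The two isotonic estimators are ordered.

\begin{lemma}
\label{le:order}
On $E_n$ we have $0\le\tilde\ell\le\hat\ell$.
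\end{lemma}
\begin{proof}
For $a>0$, let $\hat U(a)$ and $\tilde U(a)$ be the smallest maximizers on $[s_*,\tau]$ of $N(s)-aR(s)$ and $Z(s)-as$, respectively.
For $s\ge s_*$ we have $\hat\ell(s)>a$ if and only if $\hat U(a)>s$, and likewise for $\tilde\ell$ and $\tilde U$.
Put $u=\hat U(a)$ and $\varphi(v)=N(v)-N(u)-a\{R(v)-R(u)\}$, so that $\varphi\le0$.
As $-1/Y$ is nondecreasing, integration by parts gives, for $v>u$,
\[
Z(v)-Z(u)-a(v-u)=\int_{(u,v]}\frac{\mathrm{d}\varphi}{Y}
=\frac{\varphi(v)}{Y(v)}+\int_{(u,v]}\varphi(w-)\dd\Big(-\frac1Y\Big)(w)\le0 .
\]
Hence $\tilde U(a)\le\hat U(a)$ for all $a>0$.
\end{proof}

Next, define
\[
M(s)=N(s)-\int_0^s\ell(u)Y(u)\dd u,\qquad
V(s)=\int_{[0,s]}\frac{\one_{\{Y>0\}}}{Y}\dd M=Z(s)-\int_{s\wedge s_*}^s\ell(u)\dd u .
\]
In the original direction of time, the increments of $M$ are those of the usual counting process martingale, and $Y$ is predictable.
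Since $\E Z(s)\le\lambda_\tau s$, and by Doob's inequality applied to the integral of $\one_{\{Y\ge y/2\}}/Y$,
\begin{equation}
\label{eq:V}
\E\sup_{u\le s}|V(u)|\le2\lambda_\tau s,\qquad
\E\,\one_{E_n}\sup_{u\le w\le v}|V(w)-V(u)|^2\le C\int_u^v\frac{\mathrm{d}w}{y(w)}\quad(u\ge\epsilon_n).
\end{equation}

\begin{lemma}
\label{le:xi}
Let $m_0>0$ and $q\ge2$. The $q$-th moment of
\[
\xi(z,m)=\sup_{0\le u\le\tau}\frac{|M(u)-M(z)|}{\sqrt m\,\{1+|r(u)-r(z)|/m\}^{2/3}}
\]
is bounded uniformly in $n$, $z\in[0,\tau]$ and $m\ge m_0$.
\end{lemma}
\begin{proof}
The increment $M(v)-M(u)$ is a sum of $n$ independent centered variables, each bounded by $1+\Lambda(\tau)$, and its variance is at most $\lambda_\tau|r(v)-r(u)|$.
By the inequalities of Doob and Rosenthal, the supremum of $|M(u)-M(z)|$ over $\{u:|r(u)-r(z)|\le2^jm\}$ has $L_q$-norm at most $C(2^jm)^{1/2}$, for $j\ge0$.
Therefore $\|\xi(z,m)\|_q\le C\sum_{j\ge0}2^{j/2-2j/3}$.
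\end{proof}

\section{Uniform consistency on the whole support}
\label{sec:cons}
The first part of the following theorem holds for every continuous censoring distribution.

\begin{theo}
\label{theo:cons}
Suppose that $b\to0$ and $r(\epsilon b)\to\infty$ for every $\epsilon>0$. Then
\[
\sup_{x\in[0,\tau]}|\SG(x)-\lambda(x)|\to0\quad\text{and}\quad
\sup_{x\in[0,\tau]}|\SM(x)-\lambda(x)|\to0
\]
in probability.
Under (A1) the condition on $r$ is equivalent to $nb^{1+\gamma}\to\infty$, and if it fails, then neither estimator is consistent at $\tau$.
\end{theo}
\begin{proof}
Fix $\epsilon>0$ and $0<\delta<\tau/2$.
Splitting $[0,\tau]$ at an arbitrarily small fixed point, we see from \eqref{eq:V} that $\sup|V|=o_P(1)$.
If $u$ is the last vertex of the majorant of $Z$ in $[s_*,s\vee s_*]$, then $\tilde\ell(s)\ge\{Z(v)-Z(u)\}/(v-u)$ for all $v>u$.
The choices $v=s+\delta$ and $v=\tau$ give
\begin{align*}
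\tilde\ell(s)&\ge\ell(s+\delta)-4\delta^{-1}\sup|V|, && 0\le s\le\tau-\delta,\\
\tilde\ell(s)&\ge\ell(\tau)-\sup_{t\ge\epsilon b}t^{-1}|V(\tau)-V(\tau-t)|, && \tau-\delta\le s\le\tau-\epsilon b .
\end{align*}
By \eqref{eq:V}, applied to dyadic ranges of $t\le\tau/2$, the last supremum is $O_P((n\epsilon b)^{-1/2})+o_P(1)$.
This tends to zero because $nb\ge r(b)$.

Similarly, if $v$ is the first vertex after $s\vee s_*$ in the diagram of the MLE, then for all $u\le s$,
\[
\hat\ell(s)\le\frac{N(v)-N(u)}{R(v)-R(u)}\le\ell(u)+\frac{|M(v)-M(u)|}{R(v)-R(u)} .
\]
Take $u=(s-\delta)\vee0$.
For $s\ge\delta$, the denominator is at least $R(\delta)\ge cn$, whereas $\sup|M|=O_P(\sqrt n)$.
For $\epsilon b\le s\le\delta$, the last fraction is at most $C\xi(0,1)r(\epsilon b)^{-1/3}$.
Since $\delta$ is arbitrary and $\ell$ is uniformly continuous, Lemma~\ref{le:order} shows that $\tilde\ell-\ell$ and $\hat\ell-\ell$ tend to zero in probability, uniformly on $[\epsilon b,\tau-\epsilon b]$.
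The kernels are bounded and integrate to one, so both suprema in the theorem are at most $o_P(1)+C\epsilon\{\hat\ell(0)+\lambda_\tau\}$, with $C$ independent of $\epsilon$.
The first assertion now follows from \eqref{eq:R}.

Under (A1) we have $r(s)\asymp ns^{1+\gamma}$, which gives the equivalence of the two conditions.
If they fail, then $b\le s_n=An^{-1/(1+\gamma)}$ along a subsequence, for some $A>0$.
By \eqref{eq:kappa}, $\kappa$ changes sign only once, so $\int_0^x\kappa\ge0$ for all $x\in[0,1]$.
Since $\tilde\ell$ and $\hat\ell$ are nonincreasing, it follows that both $\SG(\tau)$ and $\SM(\tau)$ are at least $\tilde\ell(b)$.
For each integer $J$, the event $\{N(s_n)=0,\ N(2s_n)\ge J\}$ has a positive limiting probability, by the Poisson approximation.
On this event
\[
\tilde\ell(b)\ge\frac{Z(2s_n)}{2s_n}\ge\frac{J}{3s_ny(2s_n)}\ge cJ,
\]
which exceeds $\lambda_\tau+1$ if $J$ is large.
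\end{proof}

For $\gamma=1$ and $b\asymp n^{-\alpha}$ the condition is $0<\alpha<1/2$.
This is the range for which Theorem~3.3 in \citet{LM17} gives consistency away from $\tau$.
The usual bandwidth $n^{-1/5}$ is consistent up to $\tau$ exactly when $\gamma<4$.

\section{Asymptotic distribution at the end point}
\label{sec:limit}
From now on (A1) and (A2) are in force.
Then $y(s)\asymp ns^\gamma$ and $r(s)\asymp sy(s)$ on $(0,\tau]$, and there is an $s_0\in(0,\tau/2)$ such that
\begin{equation}
\label{eq:slope}
|\ell(v)-\ell(u)|\ge c|v-u|\quad\text{and}\quad\lambda_\tau-\ell(v)\le Cv,\qquad u\in[0,2s_0],\ v\in[0,\tau].
\end{equation}
Two distances from the end point play a role.
We define $a_n$ by $\lambda_\tau r(a_n)=1$ and put $c_n=n^{-1/(3+\gamma)}$.
The last events occur at a distance of order
\[
a_n\sim\{(1+\gamma)/(\lambda_\tau hn)\}^{1/(1+\gamma)},
\]
and $c_n$ is the distance at which the slope of $\lambda$ becomes visible.
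Note that $\epsilon_n=o(a_n)$.
The estimators will be centered at
\[
\lambda_b=\int_0^1\kappa(x)\lambda(\tau-bx)\dd x=\lambda(\tau)+\tfrac12b^2\lambda''(\tau)\int_0^1x^2\kappa(x)\dd x+o(b^2).
\]

The gaps between the two diagrams and their majorants are
\[
D(s)=\int_0^s\hat\ell(u)Y(u)\dd u-N(s)\ge0,\qquad
\tilde D(s)=\int_{s\wedge s_*}^s\tilde\ell(u)\dd u-Z(s)\ge0 .
\]
Let $Q(s)=0$ for $s\le s_*$, and otherwise
\begin{equation}
\label{eq:Qdef}
Q(s)=\int_{(s_*,s]}\frac{\mathrm{d}D}{Y}=\frac{D(s)}{Y(s)}+\int_{(s_*,s]}D(u-)\dd\Big(-\frac1Y\Big)(u)\ge0 .
\end{equation}
The integrated errors $\tilde e(s)=\int_0^s(\tilde\ell-\ell)$ and $\hat e(s)=\int_0^s(\hat\ell-\ell)$ satisfy
\begin{equation}
\label{eq:e}
\tilde e=V+\tilde D+O_P(\epsilon_n),\qquad \hat e=V+Q+O_P(\epsilon_n),
\end{equation}
uniformly on $[0,\tau]$, where the remainders come from the interval $[0,s_*]$.
Integration by parts gives
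\begin{equation}
\label{eq:rep}
b\{\SG(\tau)-\lambda_b\}=-\int_0^1\tilde e(bx)\kappa'(x)\dd x,\qquad
b\{\SM(\tau)-\lambda_b\}=-\int_0^1\hat e(bx)\kappa'(x)\dd x .
\end{equation}
The difference between the estimators is visible in \eqref{eq:e}.
The term $\tilde D$ returns to zero at each vertex, whereas the integral on the right of \eqref{eq:Qdef} accumulates.
To control them we need two results of Kiefer--Wolfowitz type that hold up to the end point.

\begin{lemma}
\label{le:KW}
We have
\begin{align*}
\E\,\one_{E_n}\sup_{u\le s}D(u)&\le C\sqrt{r(s)}, && a_n\le s\le\tau,\\
\E\,\one_{E_n}\sup_{s\le u\le2s}D(u)&\le C\sqrt{r(s)}\,(c_n/s)^{1/4}, && c_n\le s\le s_0 .
\end{align*}
\end{lemma}
\begin{proof}
The least concave majorant lies below every affine majorant.
Using the one with slope $\ell(u)+t$, we obtain for each $t\ge0$,
\begin{equation}
\label{eq:affine}
D(u)\le\sup_v\big[M(v)-M(u)-I(u,v)-t\{R(v)-R(u)\}\big],
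\end{equation}
where $I(u,v)=\int_u^v\{\ell(u)-\ell(w)\}Y(w)\dd w$ is nonnegative for either order of $u$ and $v$.

For the first bound take $m=r(s)$, $\xi=\xi(0,m)$ and $t=2\xi/\sqrt m$.
We have $|M(v)|\le\xi\sqrt m+\xi r(v)/\sqrt m$.
By \eqref{eq:R}, $tR(v)\ge\xi\{r(v)-1\}/\sqrt m$, and $R(u)\le2m+1$ for $u\le s$.
Hence $\sup_{u\le s}D(u)\le C\xi\sqrt m$, and Lemma~\ref{le:xi} applies.

For the second bound take $t=0$, $\delta=y(s)^{-1/3}$ and $m=y(s)^{2/3}$.
Then $\delta m=\sqrt m$ and $s/\delta\asymp(s/c_n)^{1+\gamma/3}\ge s/c_n$.
Let $u,z\in[s,2s]$ with $|u-z|\le\delta$, and write $x=|r(v)-r(u)|/m$.
We restrict the integral $I(u,v)$ to the right half of the interval between $u$ and $v$, on which $Y\ge cy(u\vee v)$.
By \eqref{eq:slope},
\[
I(u,v)\ge c(v-u)^2y(u\vee v)\ge c|v-u|mx .
\]
If $|v-u|\ge\delta$, this is at least $c\sqrt m\,x$, and otherwise $x\le C$.
Furthermore, $|r(u)-r(z)|\le Cm$.
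So \eqref{eq:affine} yields
\[
D(u)\le\sqrt m\,\sup_{x\ge0}\big\{C\xi(z,m)(1+x)^{2/3}-cx+C\big\}\le C\sqrt m\,\{1+\xi(z,m)^3\}.
\]
At most $Cs/\delta$ points $z$ are needed to cover $[s,2s]$.
Bounding the maximum over these points by means of fourth moments, we find that the expectation is at most
$C\sqrt m\,(s/\delta)^{1/4}\le C\sqrt{r(s)}\,(s/\delta)^{-1/4}$.
\end{proof}

By \eqref{eq:Qdef}, $|Q(u)-Q(s)|\le\sup_{[s,u]}D/Y(s)$ for $u\ge s\ge\epsilon_n$.
Let $\omega(s)=(c_n/s)^{1/4}$ on $[c_n,s_0]$ and $\omega(s)=1$ elsewhere.
Lemma~\ref{le:KW} and the inequality $Q(s)\le s\hat\ell(0)$ give
\begin{equation}
\label{eq:Q}
\sup_{u\le2a_n}Q(u)=O_P(a_n),\qquad
\E\,\one_{E_n}\sup_{s\le u\le2s\wedge\tau}|Q(u)-Q(s)|\le C\omega(s)\sqrt{\frac{s^{1-\gamma}}{n}}\quad(s\ge a_n).
\end{equation}
The order of magnitude of $V$ on $[0,b]$ is
\[
\sigma_n=\sqrt{b^{1-\gamma}/n}\quad(\gamma<1),\qquad
\sigma_n=\sqrt{(\log n)/n}\quad(\gamma=1),\qquad
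\sigma_n=a_n\quad(\gamma>1).
\]
We consider bandwidths with $\sigma_n=o(b^2)$.
These include the bandwidths that balance $\sigma_n/b$ against the smoothing bias.
For all of them $\int_{a_n}^b\mathrm{d}s/y(s)\asymp\sigma_n^2$, and $a_n=o(\sigma_n)$ if $\gamma\le1$.

\begin{lemma}
\label{le:KW2}
If $b\to0$ and $\sigma_n=o(b^2)$, then $\int_0^1\tilde D(bx)\dd x=o_P(\sigma_n)$. Consequently,
\begin{equation}
\label{eq:SGlin}
b\{\SG(\tau)-\lambda_b\}=\int_0^b\kappa(s/b)\dd V(s)+o_P(\sigma_n).
\end{equation}
\end{lemma}
\begin{proof}
Put $V_n(z)=V(bz)/\sigma_n$ for $0\le z\le\tau/b$.
By \eqref{eq:V}, $\sup_{z\le1}|V_n(z)|=O_P(1)$ and, for $x'>x\ge\epsilon_n/b$,
\begin{equation}
\label{eq:osc}
\E\,\one_{E_n}\sup_{x\le z\le x'}|V_n(z)-V_n(x)|^2\le Cx^{-\gamma}(x'-x).
\end{equation}
Summation over dyadic intervals shows that $\Xi_n=\sup_z|V_n(z)|/(1+z)=O_P(1)$.
Using the affine majorant of $Z$ with slope $\ell(bx)$, together with \eqref{eq:slope}, we get
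\[
0\le\tilde D(bx)/\sigma_n\le\sup_z\big\{V_n(z)-V_n(x)-cb^2\sigma_n^{-1}(z-x)^2\big\}.
\]
The right hand side is at most $C(\Xi_n+\Xi_n^2)$ for all $x\le1$.
For fixed $0<\delta<x$, the supremum can be restricted to $|z-x|\le\delta$ with probability tending to one, because $b^2/\sigma_n\to\infty$.
By \eqref{eq:osc} it therefore tends to zero in probability for each $x\in(0,1]$.
Bounded convergence gives the first assertion, and \eqref{eq:SGlin} follows from \eqref{eq:e} and \eqref{eq:rep}.
\end{proof}

When the number at risk vanishes slowly, the interior theory carries over with a different rate.

\begin{theo}
\label{theo:sub}
Assume (A1) with $\gamma<1$ and (A2). If $b\to0$ and $nb^{3+\gamma}\to\infty$, then
\[
\sqrt{nb^{1+\gamma}}\,\{\SG(\tau)-\lambda_b\}\xrightarrow{d}N\Big(0,\ \theta\int_0^1\kappa(x)^2x^{-\gamma}\dd x\Big)
\]
and $\sqrt{nb^{1+\gamma}}\,\{\SM(\tau)-\SG(\tau)\}\to0$ in probability.
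\end{theo}
\begin{proof}
The condition on $b$ means that $\sigma_n=o(b^2)$.
The first part of the argument is valid for all $\gamma\le1$.
The interval $[0,a_n]$ contributes $O_P(a_n)=o_P(\sigma_n)$ to the integral in \eqref{eq:SGlin}.
Since $Y(s)$ has variance at most $y(s)$, we have for $a_n\le u\le b$,
\begin{equation}
\label{eq:replace}
\E\,\one_{E_n}\Big\{\int_u^b\kappa(s/b)\Big(\frac1{Y(s)}-\frac1{y(s)}\Big)\dd M(s)\Big\}^2
\le C\int_{a_n}^b\frac{\mathrm{d}s}{y(s)^2}\le\frac{C\sigma_n^2}{y(a_n)}=o(\sigma_n^2).
\end{equation}
The variable $\int_{a_n}^b\kappa(s/b)y(s)^{-1}\dd M(s)$ is a sum of independent centered terms, each bounded by $C/y(a_n)\le Ca_n=o(\sigma_n)$.
Its variance is
\begin{equation}
\label{eq:var}
\int_{a_n}^b\kappa(s/b)^2\,\frac{\ell(s)}{y(s)}\dd s\sim\frac{\theta b^{1-\gamma}}{n}\int_{a_n/b}^1\kappa(x)^2x^{-\gamma}\dd x\asymp\sigma_n^2 .
\end{equation}
Lindeberg's theorem now gives the first assertion.

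For $\gamma<1$, summing \eqref{eq:Q} over the points $2^{-j}b\ge a_n$ yields
\[
\sup_{s\le b}Q(s)=O_P\Big(a_n+\sigma_n\sum_{j\ge1}2^{-j(1-\gamma)/2}\omega(2^{-j}b)\Big)=o_P(\sigma_n),
\]
by dominated convergence, since $b/c_n\to\infty$.
In view of \eqref{eq:e}, \eqref{eq:rep} and Lemma~\ref{le:KW2}, this proves the second assertion.
\end{proof}

For $\gamma>1$ the error is determined by the last few events.
Let $\Pi$ be a standard Poisson process, $\hat\Pi$ its least concave majorant on $[0,\infty)$, and $p=1/(1+\gamma)<1/2$.
Define
\[
S=\lim_{A\to\infty}p\int_0^Av^{p-1}\{\mathrm{d}\Pi(v)-\mathrm{d}v\},\qquad
S^*=p\int_0^\infty v^{p-1}\{\hat\Pi'(v)-1\}\dd v .
\]
Almost surely, $\Pi(v)-v$ is unbounded from above, so $\hat\Pi'>1$.
Also, $|\Pi(v)-v|$, and hence $\hat\Pi(v)-v$, is $O(v^q)$ at infinity for every $q>1/2$.
Integration by parts therefore shows that $S$ and $S^*$ are finite and that
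\[
S^*-S=p(1-p)\int_0^\infty v^{p-2}\{\hat\Pi(v)-\Pi(v)\}\dd v .
\]
In particular, $S^*>\max(S,0)$ almost surely.
The L\'evy measure of $S$ gives mass $(x/p)^{-1/(1-p)}$ to $(x,\infty)$.
Thus $S$ is a totally skewed stable variable with mean zero and index $1+1/\gamma$.

\begin{theo}
\label{theo:super}
Assume (A1) with $\gamma>1$ and (A2). If $b\to0$ and $nb^{2+2\gamma}\to\infty$, then
\[
\frac{b}{\kappa(0)\lambda_\tau a_n}\big(\SG(\tau)-\lambda_b,\ \SM(\tau)-\lambda_b\big)\xrightarrow{d}(S,S^*).
\]
\end{theo}
\begin{proof}
Again $\sigma_n=o(b^2)$.
By \eqref{eq:V} and \eqref{eq:Q}, $\sup(|V|+Q)=O_P(a_n)$ and, for $A\ge1$,
\[
\E\,\one_{E_n}\sup_{s\ge Aa_n}\big\{|V(s)-V(Aa_n)|+|Q(s)-Q(Aa_n)|\big\}\le Ca_nA^{(1-\gamma)/2}.
\]
We have $a_n/b\to0$ and $-\int_0^1\kappa'=\kappa(0)$.
By \eqref{eq:e}, \eqref{eq:rep} and Lemma~\ref{le:KW2}, it suffices to show, for fixed $A$, that $(V(Aa_n),\hat e(Aa_n))/(\lambda_\tau a_n)$ converges to the pair of integrals defining $(S,S^*)$, restricted to $[0,A^{1/p}]$.

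Since $\E N(a_nv^p)\to v$, the binomial point process $v\mapsto N(a_nv^p)$ converges to $\Pi$.
Furthermore,
\[
\lambda_\tau R(a_nv^p)\to v,\qquad \lambda_\tau a_nY(a_nv^p)\to v^{1-p}/p
\]
in probability, uniformly on compact subsets of $(0,\infty)$.
This gives the convergence of the first component.
For $a>1$,
\[
N(s)-a\lambda_\tau R(s)\le\xi(0,1)\{1+r(s)\}^{2/3}-(a-1)\lambda_\tau\{r(s)-1\}/2,
\]
so that $\hat U(a\lambda_\tau)=O_P(a_n)$.
This maximizer is $s_*$ or a jump point of $N$.
It follows that $\hat U(a\lambda_\tau)/a_n$ converges to $U_\Pi(a)^p$, where $U_\Pi(a)$ is the almost surely unique maximizer of $\Pi(v)-av$.
The convergence is joint with the point process and for finitely many $a$.
As $U_\Pi(a)\to\infty$ for $a\downarrow1$, it extends by monotonicity to $a\le1$, with $U_\Pi(a)=\infty$.
Because $\hat U$ is monotone and $\hat\ell(0)=O_P(1)$, we conclude that
\[
\frac{1}{\lambda_\tau a_n}\int_0^{Aa_n}\hat\ell(s)\dd s
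=\int_0^{\hat\ell(0)/\lambda_\tau}\Big\{\frac{\hat U(a\lambda_\tau)}{a_n}\wedge A\Big\}\dd a
\xrightarrow{d}\int_0^\infty\{U_\Pi(a)^p\wedge A\}\dd a .
\]
The limit equals $p\int_0^{A^{1/p}}v^{p-1}\hat\Pi'(v)\dd v$.
Subtracting $(\lambda_\tau a_n)^{-1}\int_0^{Aa_n}\ell\to A$ finishes the proof.
\end{proof}

The first component is the kind of stable limit familiar from inverse probability weighting (see for instance \citealp{MW20}).
The second is positive, so the smoothed MLE exceeds $\lambda_b$ with probability tending to one.

\section{A censoring density that is positive at the end point}
\label{sec:crit}
We now turn to $\gamma=1$. Define
\begin{equation}
\label{eq:const}
\beta_n=\frac13\sqrt{\frac{\theta}{\pi}}\,\frac{\log n}{\sqrt n},\qquad
\varsigma^2=\frac89+\frac{16\log2-4\mathcal{G}-10}{3\pi}=0.6158\ldots,
\end{equation}
where $\mathcal{G}=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$ is Catalan's constant.
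We first prove the result for Brownian motion from which these constants originate.

\begin{lemma}
\label{le:BM}
Let $K$ be the least concave majorant on $[0,\infty)$ of a standard Brownian motion $B$, and let $\mu=\frac23\sqrt{2/\pi}$.
If $0<v_1<v_2$ and $T=\log(v_2/v_1)\to\infty$, then
\[
T^{-1/2}\Big(\int_{v_1}^{v_2}v^{-1/2}\dd K(v)-\mu T\Big)\xrightarrow{d}N(0,\varsigma^2).
\]
\end{lemma}
\begin{proof}
By scaling we may take $v_1=1$.
Let $U(a)$ be the maximizer of $B(v)-av$.
According to \citet{Gr83}, the slopes $a$ and lengths $l$ of the segments of $K$ form a Poisson process on $(0,\infty)^2$ with intensity $(2\pi l)^{-1/2}e^{-la^2/2}$, and $U(a)$ is the total length of the segments with slope larger than $a$.
Equivalently,
\[
\zeta(t)=e^{-2t}U(e^{-t})=\sum_{t_i<t}e^{-2(t-t_i)}\chi_i^2,
\]
where the $t_i$ form a unit rate Poisson process on $\mathbb{R}$ and the $\chi_i$ are independent standard normal variables.
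In particular, $\zeta$ is stationary, $U$ has independent increments, and
\begin{equation}
\label{eq:laplace}
\E e^{-x^2U(a)/2}=\frac{2a}{a+\sqrt{a^2+x^2}} .
\end{equation}
Hence $U(1)$ is distributed as $\chi_1^2$ times an independent uniform variable on $(0,1)$.
This gives $\E\sqrt{U(1)}=\mu$ and $\E U(a)=1/(2a^2)$.

Since $K'(v)=\int_0^\infty\one_{\{U(a)>v\}}\dd a$, the integral in the lemma is $2\int_0^\infty(\sqrt{U(a)\wedge e^T}-1)_+\dd a$.
It differs from
\[
2\int_{e^{-T/2}}^1\sqrt{U(a)}\dd a=2\int_0^{T/2}\sqrt{\zeta(t)}\dd t
\]
by at most $4+2\int_1^\infty U(a)\dd a+2e^{-T/2}\int_{e^{-T/2}}^1U(a)\dd a$, which has bounded expectation.
Discarding the points $t_i<t-j$ changes $\sqrt{\zeta(t)}$ by at most $e^{-j}$ in $L_2$.
Thus the integrals of $\sqrt\zeta$ over successive unit intervals are stationary functions of an i.i.d.\ sequence, with summable $L_2$-errors of approximation by functions of finitely many coordinates.
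The central limit theorem for such sequences \citep[Theorem~21.1]{Bi68} gives the assertion, with variance
\[
4\int_0^\infty\cov\big(\sqrt{\zeta(0)},\sqrt{\zeta(t)}\big)\dd t=4\int_0^1\cov\big(\sqrt{U(1)},\sqrt{U(a)}\big)\dd a .
\]

It remains to evaluate this integral.
We use $\sqrt z=\sqrt{2/\pi}\int_0^\infty(1-e^{-x^2z/2})x^{-2}\dd x$ with $z=U(a)$, and write $q=\sqrt{1+x^2}$.
From the distribution of $U(1)$, and from \eqref{eq:laplace} and the independence of the increments,
\begin{gather*}
-\cov\big(\sqrt{U(1)},e^{-x^2U(1)/2}\big)=\sqrt{\frac2\pi}\Big\{\frac{4}{3(1+q)}-\frac{2(x-\arctan x)}{x^3}\Big\}\ge0,\\
\int_0^1\E e^{-x^2\{U(a)-U(1)\}/2}\dd a=\int_0^1\frac{a(1+q)}{a+\sqrt{a^2+x^2}}\dd a=\frac{(1+q)(q^3-x^3-1)}{3x^2}.
\end{gather*}
The variance is therefore $\frac{16}{3\pi}\lim_{\epsilon\downarrow0}\{J_1(\epsilon)-J_2(\epsilon)\}$, where
\[
J_1(\epsilon)=\frac23\int_\epsilon^\infty\frac{q^3-x^3-1}{x^4}\dd x,\qquad
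J_2(\epsilon)=\int_\epsilon^\infty\frac{(1+q)(q^3-x^3-1)}{x^7}(x-\arctan x)\dd x .
\]
A primitive of $q^3/x^4$ is $\arsinh x-q/x-q^3/(3x^3)$, so that
\[
J_1(\epsilon)=\frac1\epsilon+\frac23\log\epsilon-\frac89+\frac23\log2+o(1).
\]
The fraction in $J_2$ equals $-\Psi'(x)$, where
\[
\Psi(x)=\frac{q}{4x^4}+\frac18\Big(\frac{q}{x^2}-\arsinh\frac1x\Big)+\frac{q^2}{2x^4}+\frac13\Big(1-\frac{1+q^3}{x^3}\Big).
\]
Integration by parts gives the boundary term $1/(4\epsilon)-2/9+o(1)$ and the integral $\int_\epsilon^\infty\Psi(x)x^2q^{-2}\dd x$.
Since $\int_0^\infty q^{-2}\arsinh(1/x)\dd x=2\mathcal{G}$, the four terms of $\Psi$ contribute, up to $o(1)$,
\[
\frac1{4\epsilon}-\frac14,\qquad\frac{\mathcal{G}}4-\frac18,\qquad\frac1{2\epsilon},\qquad
\frac23\log\epsilon+\frac{1-\log2}{3}-\frac\pi6 .
\]
Hence $J_1(\epsilon)-J_2(\epsilon)\to\pi/6+\log2-5/8-\mathcal{G}/4$, in agreement with \eqref{eq:const}.
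\end{proof}

\begin{theo}
\label{theo:crit}
Assume (A1) with $\gamma=1$ and (A2). If $\log(1/b)/\log n\to\alpha\in(0,1/4)$, then
\begin{align}
\sqrt{\frac{n}{\log n}}\;\frac{b}{\kappa(0)}\{\SG(\tau)-\lambda_b\}
&\xrightarrow{d}N\Big(0,\ \theta\Big(\frac12-\alpha\Big)\Big),\label{eq:critSG}\\
\sqrt{\frac{n}{\log n}}\,\Big[\frac{b}{\kappa(0)}\{\SM(\tau)-\lambda_b\}-\beta_n\Big]
&\xrightarrow{d}N\Big(0,\ \theta\Big(\frac{1+\varsigma^2}{4}-\alpha\Big)\Big).\label{eq:critSM}
\end{align}
\end{theo}
\begin{proof}
The variance in \eqref{eq:var} is now asymptotic to $\theta\kappa(0)^2(1/2-\alpha)\sigma_n^2$, so \eqref{eq:critSG} follows from the first part of the proof of Theorem~\ref{theo:sub}.
For \eqref{eq:critSM}, put
\[
L=(\log n)^8,\qquad v_1=L,\qquad v_2=\sqrt n/L^2,\qquad v_3=\sqrt n/L,\qquad \nu(s)=\lambda_\tau nhs^2/2,
\]
and define $s_j$ by $\nu(s_j)=v_j$, for $j=1,2,3$.
Then $s_1\asymp a_n\sqrt L$, $s_2\asymp c_n/L$ and $s_3\asymp c_n/\sqrt L$.

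We start by isolating the range $[s_1,s_2]$.
In \eqref{eq:Q} each dyadic interval contributes $O(n^{-1/2})$, and so do all intervals beyond $c_n$ together.
There are $O(\log L)$ such intervals in $[a_n,s_1]\cup[s_2,c_n]$ and $O(\log n)$ in total.
With \eqref{eq:V} and \eqref{eq:e}, this gives $\sup|\hat e|=O_P(n^{-1/2}\log n)$ and, uniformly in $s\ge s_2$,
\begin{equation}
\label{eq:split0}
\hat e(s)=\hat e(s_2)-\hat e(s_1)+V(s)-V(s_2)+O_P(n^{-1/2}\log L).
\end{equation}
We insert this in \eqref{eq:rep}.
Since $s_2/b=O(1/L)$ and $\int_{s_2}^{s_3}\mathrm{d}s/y(s)=O(n^{-1}\log L)$,
\begin{equation}
\label{eq:split}
b\{\SM(\tau)-\lambda_b\}=\kappa(0)\{\hat e(s_2)-\hat e(s_1)\}+\int_{s_3}^b\frac{\kappa(s/b)}{nhs}\dd M(s)+o_P(\sigma_n).
\end{equation}
Here $Y$ was replaced by $y$ using \eqref{eq:replace}, and $y(s)$ by $nhs$ at the cost of a centered term with variance $O(b^{2\eta}/n)$.

Next, we approximate $M$ by a Brownian motion.
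The process $N$ is a time-changed uniform empirical counting process.
By \citet{KMT75}, on a suitable probability space there is a standard Brownian motion $B$, depending on $n$, with
\[
\sup_s\big|N(s)-\E N(s)-B(\E N(s))+n^{-1}B(n)\,\E N(s)\big|=O_P(\log n).
\]
By Bernstein's inequality and Gaussian tail bounds, applied on integer grids, the following inequalities hold with probability tending to one, for all $s$ and all $v,v'\le n^2$:
\begin{equation}
\label{eq:grid}
|Y(s)-y(s)|\le(1+\sqrt{y(s)})\log n,\qquad |B(v)-B(v')|\le(1+|v-v'|)^{1/2}\log n .
\end{equation}
The remaining pathwise bounds also hold with probability tending to one.
The first inequality gives $\int_0^s|Y-y|\le C(1+\sqrt{s\nu(s)})\log n$.
Hence, by (A1) and \eqref{eq:slope},
\begin{equation}
\label{eq:clock}
|\E N(s)-\nu(s)|+|\lambda_\tau R(s)-\nu(s)|\le C\{1+s^\eta\nu(s)\}\log n .
\end{equation}
Moreover, $n^{-1}|B(n)|\,\E N(s)\le Cs\sqrt{\nu(s)}\log n$.
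As $M(s)=N(s)-\E N(s)-\int_0^s\ell\,(Y-y)$, we arrive at
\begin{equation}
\label{eq:embed}
|M(s)-B(\nu(s))|+|M(s)-B(\lambda_\tau R(s))|\le\big\{1+s^{\eta/2}\sqrt{\nu(s)}\big\}(\log n)^2,\qquad0\le s\le\tau .
\end{equation}

We transfer this approximation to the concave majorants.
Define $\Gamma(v)=N(s)-v$ at $v=\lambda_\tau R(s)$, for $s\in[s_*,\tau]$, and let $\hat\Gamma$ be the least concave majorant of $\Gamma$.
Then $\hat\ell(s)-\lambda_\tau=\lambda_\tau\hat\Gamma'(v)$ and $\Gamma(v)=M(s)-\int_0^s(\lambda_\tau-\ell)Y$.
By \eqref{eq:R} we have $ns^2\le C(1+v)$.
So \eqref{eq:slope} and \eqref{eq:embed} give
\[
B(v)-\rho(v)-Cv^{3/2}n^{-1/2}\le\Gamma(v)\le B(v)+\rho(v),\qquad
\rho(v)=C\big\{1+\sqrt v\,(v/n)^{\eta/4}\big\}(\log n)^2 .
\]
Let $K$ and $K_3$ be the least concave majorants of $B$ on $[0,\infty)$ and on $[0,v_3]$.
The function $\rho$ is concave, and $v^{3/2}n^{-1/2}\le\sqrt v/L$ on $[0,v_3]$.
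It follows that on this interval
\[
K_3(v)-\rho(v)-C\sqrt v/L\le\hat\Gamma(v)\le K(v)+\rho(v).
\]
If $K$ has a vertex in $[4v_2,v_3]$, then $K=K_3$ on $[0,4v_2]$.
By scaling, this has probability at least $\p(4L^{-1/2}\le U(1)\le L^{1/2})\to1$.
Consequently,
\begin{equation}
\label{eq:major}
|\hat\Gamma(v)-K(v)|\le C\sqrt v\,(\log n)^{-2},\qquad v_1/2\le v\le4v_2 .
\end{equation}
Since $K(4)>K(2)$ almost surely, \eqref{eq:major} and scaling also show that $\hat\Gamma(4v_2)>\hat\Gamma(2v_2)$ with probability tending to one.
In that case $\hat\Gamma$ is increasing on $[0,2v_2]$.

Let $d_n=\sqrt{\theta/(2n)}$, so that $1/(nhs)=d_n\nu(s)^{-1/2}$.
By \eqref{eq:grid} and \eqref{eq:clock}, $v_j'=\lambda_\tau R(s_j)$ lies in $[v_j/2,2v_j]$ for $j=1,2$, and uniformly on $[s_1,s_2]$,
\[
1/Y(s)=d_n\{\lambda_\tau R(s)\}^{-1/2}\{1+O((\log n)^{-7})\}.
\]
Using that $\hat\Gamma'\ge0$ and $\int_0^{s_2}(\lambda_\tau-\ell)\le Cs_2^2=o(d_n)$, we obtain
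\[
\hat e(s_2)-\hat e(s_1)=d_n\{1+O((\log n)^{-7})\}\int_{v_1'}^{v_2'}v^{-1/2}\dd\hat\Gamma(v)+o(d_n).
\]
By \eqref{eq:major} and integration by parts, replacing $\hat\Gamma$ by $K$ changes the integral by $O(1/\log n)$.
Replacing $v_j'$ by $v_j$ then changes it by at most $\int_{v_j/2}^{2v_j}v^{-1/2}\dd K(v)$, which is $O_P(1)$ by scaling.
Hence, using Lemma~\ref{le:BM} to bound the integral by $O_P(\log n)$,
\begin{equation}
\label{eq:inner}
\hat e(s_2)-\hat e(s_1)=d_n\int_{v_1}^{v_2}v^{-1/2}\dd K(v)+O_P(n^{-1/2}).
\end{equation}
We have $\log(v_2/v_1)=\frac12\log n-3\log L$ and $\frac12d_n\mu\log n=\beta_n$.
Lemma~\ref{le:BM} therefore shows that $\{\hat e(s_2)-\hat e(s_1)-\beta_n\}/\sigma_n$ converges to $N(0,\theta\varsigma^2/4)$.

Finally, by \eqref{eq:embed} and integration by parts, the integral in \eqref{eq:split} differs from
\[
\int_{s_3}^b\frac{\kappa(s/b)}{nhs}\dd B(\nu(s))
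\]
by at most $C\{(ns_3)^{-1}+b^{\eta/2}n^{-1/2}\}(\log n)^2=o(\sigma_n)$.
This variable is centered normal with variance
\[
\frac\theta n\int_{s_3}^b\kappa(s/b)^2\,\frac{\mathrm{d}s}{s}\sim\theta\kappa(0)^2\Big(\frac14-\alpha\Big)\sigma_n^2 .
\]
It depends only on the increments of $B$ after $v_3$.
It is thus independent of $K_3$, which may replace $K$ in \eqref{eq:inner}.
Adding the two variances proves \eqref{eq:critSM}.
\end{proof}

The bias $\beta_n$ exceeds the random fluctuations by a factor of order $\sqrt{\log n}$.
It does not depend on $\lambda'(\tau)$, and it is already present before smoothing.

\begin{cor}
\label{cor:cum}
Assume (A1) with $\gamma=1$ and (A2), and let $\hat\Lambda_n(\tau)=\int_0^\tau\hat\lambda_n(t)\dd t$. Then
\begin{align*}
\sqrt{n/\log n}\,\{\Lambda_n(\tau)-\Lambda(\tau)\}&\xrightarrow{d}N(0,\theta/2),\\
\sqrt{n/\log n}\,\{\hat\Lambda_n(\tau)-\Lambda(\tau)-\beta_n\}&\xrightarrow{d}N\big(0,\theta(1+\varsigma^2)/4\big),
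\end{align*}
and $\beta_n^{-1}\int_0^\tau|\hat\lambda_n(t)-\tilde\lambda_n(t)|\dd t\to1$ in probability.
\end{cor}
\begin{proof}
The two errors are $V(\tau)+O_P(\epsilon_n)$ and $\hat e(\tau)$, and the second is given by \eqref{eq:split0}.
Take $b=n^{-\alpha}$.
By \eqref{eq:V}, $\E\,\one_{E_n}\{V(\tau)-V(b)\}^2\le C(\alpha+o(1))\sigma_n^2$.
The remaining terms are treated as in the previous proof, with $\kappa$ replaced by $1$ in the stochastic integrals.
Letting $\alpha\downarrow0$ gives the two limits.
By Lemma~\ref{le:order} and because $\tilde D(\tau)=0$, the $L_1$-distance equals $\hat e(\tau)-V(\tau)+O_P(\epsilon_n)=\beta_n+O_P(\sigma_n)$.
\end{proof}

Thus the MLE of $\Lambda(\tau)$ converges more slowly than the Nelson--Aalen estimator, although the shape constraint is correct.
Around its biased center it is more concentrated, the ratio of the limiting variances being $(1+\varsigma^2)/2\approx0.81$.

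\section{Confidence intervals at the end point}
\label{sec:ci}
Suppose that $\lambda''(\tau)\ne0$.
Balancing $\sigma_n/b$ against $b^2$ gives errors of order $n^{-2/(5+\gamma)}$ for $\gamma<1$, $(n^{-1}\log n)^{1/3}$ for $\gamma=1$, and $n^{-2/(3+3\gamma)}$ for $\gamma>1$.
At $\gamma=1$ the smoothed MLE has the bias $\kappa(0)\beta_n/b$ in addition.
With undersmoothing, an interval around $\SM(\tau)$ whose length is of the order $\sigma_n/b$ of its fluctuations then has coverage tending to zero.

These difficulties can be removed by changing the smoothing step.
The value $\SM(\tau)$ is the intercept of the line fitted to $\hat\ell$ by least squares with weight $k(s/b)$.
Let $\WM$ be the intercept $\vartheta_0$ obtained by minimizing instead
\[
\int_0^b\{\hat\ell(s)-\vartheta_0-\vartheta_1s\}^2\,k(s/b)\,Y(s)\dd s .
\]
Weighting by the number at risk is known from unconstrained local linear hazard estimation \citep{NT01}.
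We can write $\WM=\int_0^bw_n\hat\ell\,Y$, where $w_n(s)$ is the linear combination of $k(s/b)$ and $sk(s/b)$ with $\int_0^bw_nY=1$ and $\int_0^bsw_n(s)Y(s)\dd s=0$.
Let $\kappa_\gamma$ be the linear combination of $k(x)$ and $xk(x)$ with $\int_0^1x^\gamma\kappa_\gamma(x)\dd x=1$ and $\int_0^1x^{1+\gamma}\kappa_\gamma(x)\dd x=0$.

\begin{theo}
\label{theo:weighted}
Assume (A1) with any $\gamma>0$ and (A2).
If $nb^{3+\gamma}\to\infty$ and $\sqrt{nb^{5+\gamma}}\to c_0\in[0,\infty)$, then
\[
\sqrt{nb^{1+\gamma}}\,\{\WM-\lambda(\tau)\}\xrightarrow{d}
N\Big(\frac{c_0}{2}\lambda''(\tau)\int_0^1x^{2+\gamma}\kappa_\gamma(x)\dd x,\ \ \theta\int_0^1x^\gamma\kappa_\gamma(x)^2\dd x\Big).
\]
If $c_0=0$, then $\{\WM-\lambda(\tau)\}\big/\big(\WM\int_0^bw_n^2Y\big)^{1/2}\xrightarrow{d}N(0,1)$.
\end{theo}
\begin{proof}
We have $Y(bx)/(nhb^\gamma)\to x^\gamma$ in probability, uniformly on $[0,1]$.
Hence the coefficients of $k(x)$ and $xk(x)$ in $nhb^{1+\gamma}w_n(bx)$ converge in probability to those in $\kappa_\gamma(x)$.
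The weights reproduce linear functions exactly, so a Taylor expansion gives
\[
\int_0^bw_n\ell\,Y=\lambda(\tau)+\tfrac12b^2\lambda''(\tau)\int_0^1x^{2+\gamma}\kappa_\gamma(x)\dd x+o_P(b^2).
\]
If $w$ is a fixed linear combination of $k(x)$ and $xk(x)$, then
\[
\int_0^bw(s/b)\{\hat\ell(s)-\ell(s)\}Y(s)\dd s=\int_0^bw(s/b)\dd M(s)-\int_0^1D(bx)w'(x)\dd x .
\]
Since $b/c_n\to\infty$, Lemma~\ref{le:KW} shows that $\E\,\one_{E_n}D(bx)/\sqrt{r(b)}$ is bounded and tends to zero for each $x\in(0,1]$.
The last integral is therefore $o_P(\sqrt{nb^{1+\gamma}})$.
The integral with respect to $M$ is a sum of bounded independent centered variables, with variance asymptotic to $\lambda_\tau nhb^{1+\gamma}\int_0^1x^\gamma w(x)^2\dd x$.
Lindeberg's theorem and Slutsky's lemma give the first assertion.
The second follows because $nb^{1+\gamma}\int_0^bw_n^2Y\to h^{-1}\int_0^1x^\gamma\kappa_\gamma(x)^2\dd x$ in probability.
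\end{proof}

With a standard normal quantile $z$, this yields the asymptotic confidence interval
\[
\WM\pm z\Big(\WM\int_0^bw_n(s)^2Y(s)\dd s\Big)^{1/2},
\]
which for a given bandwidth requires no estimate of $h$ or $\gamma$.
Under uniform censoring, the usual bandwidth $b\asymp n^{-1/5}$ satisfies the conditions with $c_0=0$.

For $c_0>0$ the error is of order $n^{-2/(5+\gamma)}$, which is the rate found by \citet{Ga05} for regression with a degenerate design.
It cannot be improved in the present model.
Indeed, let $\delta=n^{-1/(5+\gamma)}$ and $\lambda^*(t)=\lambda(t)+\delta^2\{1-(\tau-t)/\delta\}_+^3$.
This hazard is nondecreasing, and the added term has second derivative at most $6$ on $[0,\tau]$.
The Kullback--Leibler divergence between the two laws of the sample is
\[
n\int_0^\tau\Big(\lambda^*-\lambda-\lambda\log\frac{\lambda^*}{\lambda}\Big)(1-H)\dd t\le C\delta^4r(\delta)=O(1),
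\]
while $\lambda^*(\tau)-\lambda(\tau)=\delta^2$.
So no estimator has error $o_P(n^{-2/(5+\gamma)})$ under both laws.

\section{Discussion}
\label{sec:disc}
Boundary corrected smooth isotonic estimators of an increasing hazard can be used up to the end of follow-up, but there the method of isotonization matters.
The Grenander-type estimator preserves the total mass of the Nelson--Aalen estimator.
The MLE preserves the number of events and moves them to later times, where fewer subjects are at risk and each event counts for more.
The resulting excess is the process $Q$ in \eqref{eq:Qdef}.
Compared with the random error, it is negligible for $\gamma<1$, of larger order for $\gamma=1$, and of the same order for $\gamma>1$.

For $\gamma=1$ the bias and the fluctuations are separated only by a factor $\sqrt{\log n}$.
The normal approximation in Theorem~\ref{theo:crit} may therefore be rough at moderate sample sizes, and we have not studied it numerically.
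We have also left aside the data-driven choice of the bandwidth, decreasing hazards and monotone densities.
In the Cox model the two isotonic estimators are related in the same way as here, through a weighted number at risk.
We expect the same three regimes there, but a proof would have to account for the estimated regression parameter.

\end{document}
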